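# THE SMOOTHING POWER OF PARALLEL OVER-RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JSOR method of Scott and Xie applies SOR inside each subdomain of a partition and exchanges data once per sweep. This paper determines, up to absolute constants, what $\nu$ such sweeps achieve as a multigrid smoother. The matrix $A$ is symmetric positive definite and diagonally dominant. The relaxation parameter is $2\nu/(\nu+2)$, lowered at interface points by an $\ell_1$ correction. For every partition and every ordering, the symmetrized smoother is shown to be spectrally equivalent to $A+\nu^{-2}D+\nu^{-1}D_\Gamma$, where $D$ is the diagonal of $A$ and $D_\Gamma$ holds the absolute off-processor row sums. This gives matching upper and lower two-grid bounds for every coarse space. Under a trace inequality and the usual approximation property, varying the parameter yields a V-cycle contraction number $O(\nu^{-2}+(m\nu)^{-1})$ for subdomains of width $m$. For $\nu\le m$ this is the order of the optimal polynomial smoothers. For the five-point Laplacian with square subdomains and an optimal coarse space, the parallel and sequential smoothers need the same order of sweeps exactly when the number of processors is at most of the order of the number of coarse unknowns.

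**Key words.** SOR, JSOR, hybrid smoothers, smoothing property, parallel multigrid methods.

**AMS(MOS) subject classifications.** 65F10, 65N55, 65Y05.

## 1. Introduction.

The simplest way to run SOR on $p$ processors is to let each processor sweep through its own unknowns, using old values for all the others. Scott and Xie [12] named this scheme JSOR and studied its convergence. They found it a poor solver, since its iteration count grew almost in proportion to $p$. They proposed multigrid smoothing as its main use and reported, on the basis of [14], that it smooths as well as SOR provided $p$ is not too large. The scheme is now known as hybrid SOR, and its Gauss-Seidel case is a standard smoother in parallel multigrid.

This leaves two questions. How much can over-relaxation improve a smoother on a general matrix, and how many processors can be used before the improvement is lost?

We answer both for positive definite, diagonally dominant matrices, with the relaxation parameter lowered at interface points as in the $\ell_1$ smoothers of [2]. Two-grid convergence depends on a smoother only through its symmetrized splitting matrix $\widetilde M$ [5]. Our main result is that $\nu$ sweeps with interior parameter $\omega=2\nu/(\nu+2)$ satisfy

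$$\widetilde M\asymp A+\nu^{-2}D+\nu^{-1}D_\Gamma. \tag{1.1}$$

Here $\asymp$ denotes inequalities in both directions with absolute constants. The partition and the ordering are arbitrary. The result extends to scalar finite element matrices, with one further constant in the parameters and the bounds.

For $p=1$, (1.1) says that $\nu$ SOR sweeps are worth $\nu^2$ Gauss-Seidel sweeps, whatever the coarse space. For $p>1$, the last term is the whole cost of parallelization. We show that no stationary block-diagonal smoother that contracts the energy norm can avoid this term. Under a trace inequality, we also give a sequence of parameters for which the upper bound holds with coefficient one on $A$. This yields V-cycle bounds of Chebyshev order.

The closest earlier work is that of Baker, Falgout, Kolev, and Yang [2]. They show that one sweep of hybrid Gauss-Seidel has smoothing properties independent of $p$ when the subdomains are large enough. Yang [16] studies relaxation parameters for hybrid smoothers, and [1] compares such smoothers with polynomial ones. The classical V-cycle theory for point smoothers gives contraction numbers of order $1/\nu$ [3,4], whereas Chebyshev smoothers give $1/\nu^2$ [10].

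Gains from over-relaxation are known for special orderings. They come from Fourier analysis of the red-black ordering [17], from the link between that ordering and Chebyshev iteration [7], and from the SSOR theory for natural orderings [18]. For general orderings of Stieltjes matrices, Kahan [8] bounded the spectral radius of SOR, but a spectral radius does not determine smoothing. Nor does (1.1) follow from the one-sweep theory, because a single red-black sweep gains at most a constant from over-relaxation (see Section 3).

Our proofs treat all $\nu$ sweeps together. Following Garabedian [6], we regard SOR as a damped wave equation, and we adapt the multiplier method used for such equations [9].

Section 2 defines the smoother. Section 3 proves (1.1) from a theorem on general splittings. Section 4 treats varying parameters and the V-cycle. Sections 5 and 6 apply the results to the Poisson model problem, and Section 7 concludes.

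## 2. The JSOR smoother.

Let $A=(a_{ij})$ be a real symmetric positive definite $n\times n$ matrix with diagonal $D$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\|x\|_X^2=x^*Xx$, and $|x|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants.

Partition the indices into $p$ subdomains and write

$$A=D-L_0-L_0^T-L_1-L_1^T .$$

The strictly lower triangular matrices $L_0$ and $L_1$ contain the couplings inside subdomains and between subdomains, respectively. Thus $A_D=D-L_0-L_0^T$ is the block diagonal of $A$. Let $D_\Gamma$ be the diagonal matrix whose $i$-th entry is the sum of $|a_{ij}|$ over all $j$ outside the subdomain of $i$.

For JSOR we assume that there are a number $\mu\ge1$ and signs $s_{ij}=\pm1$ such that, for all $x$ and all $i$,

$$\sum_{i<j}|a_{ij}|\,|x_j-s_{ij}x_i|^2\le\mu\|x\|_A^2,\qquad \sum_{j\ne i}|a_{ij}|\le\mu a_{ii}. \tag{2.1}$$

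We set $W=\mu^2D$. The assumption covers the following cases.

- Diagonally dominant matrices satisfy (2.1) with $s_{ij}=-\operatorname{sign}a_{ij}$ and $\mu=1$, so that $W=D$. This includes every Stieltjes matrix after a symmetric diagonal scaling.
- For a uniformly elliptic scalar diffusion equation, Lagrange elements of fixed degree on shape-regular meshes satisfy (2.1) with $s_{ij}=1$ and a mesh-independent $\mu$. This follows from equivalence of norms on each element.

A splitting matrix $M$ defines the iteration $u\leftarrow u+M^{-1}(f-Au)$, with iteration matrix $E=I-M^{-1}A$. The method of [12] has $M=D/\omega-L_0$. For $\sigma>0$ we use

$$M_\sigma=\tfrac12(D+\sigma W+D_\Gamma)-L_0,\qquad E_\sigma=I-M_\sigma^{-1}A. \tag{2.2}$$

This is JSOR with the pointwise parameters

$$\omega_i=\frac{2}{1+\mu^2\sigma+(D_\Gamma)_{ii}/a_{ii}} .$$

All interior points share one parameter. Interface points receive the $\ell_1$ correction of [2], taken with the factor $1/2$. The work and communication per sweep are those of JSOR. For $p=1$ the method is SOR, and for $p=n$ it is a damped Jacobi method.

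For any splitting we write

$$M=\tfrac12(A+R)+Q,\qquad R=M+M^T-A,\qquad Q=\tfrac12(M-M^T). \tag{2.3}$$

If $d=Ex-x$, then $Md=-Ax$. This gives the classical identity

$$\|x\|_A^2-\|Ex\|_A^2=\|d\|_R^2. \tag{2.4}$$

Hence $\|E\|_A<1$ if and only if $R$ is positive definite.

**LEMMA 2.1.** *Assume (2.1) and let $M=M_\sigma$.*

*(a) We have $R=\sigma W+R_\Gamma$, where $R_\Gamma=D_\Gamma+L_1+L_1^T$. Moreover,*

$$A\le2W,\qquad 0\le R_\Gamma\le2D_\Gamma\le2W,\qquad D_\Gamma\le A+R_\Gamma .$$

*(b) There are real matrices $G$ and $S$, independent of $\sigma$, such that*

$$4Q=S^TG-G^TS,\qquad |Gx|\le\|x\|_A,\qquad |Sx|\le\sqrt2\,\|x\|_W .$$

*Proof.* (a) The formula for $R$ follows from (2.2). The matrices $D_\Gamma\pm(L_1+L_1^T)$ and $(1+\mu)D-A$ are diagonally dominant with nonnegative diagonal, hence positive semidefinite. Also $D_\Gamma\le\mu D$ and $A+R_\Gamma=A_D+D_\Gamma$. These facts give all the inequalities.

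(b) For each pair $i<j$ in the same subdomain, set

$$(Gx)_{ij}=(|a_{ij}|/\mu)^{1/2}(x_j-s_{ij}x_i),$$

$$(Sx)_{ij}=-s_{ij}\operatorname{sign}(a_{ij})\,(\mu|a_{ij}|)^{1/2}(x_j+s_{ij}x_i).$$

The two bounds follow from (2.1). Summing over these pairs, we obtain

$$(Sx)^TGy-(Gx)^TSy=-2\sum a_{ij}(x_iy_j-x_jy_i)=2x^T(L_0^T-L_0)y=4x^TQy. \qquad ∎$$

Let $F$ be the iteration matrix of a complete smoothing procedure, with $\|F\|_A<1$, and let $F^\dagger=A^{-1}F^TA$ be its adjoint in the energy inner product. The *symmetrized smoother* $\widetilde M(F)$ is defined by $I-F^\dagger F=\widetilde M(F)^{-1}A$. Equivalently,

$$\|x\|_A^2-\|Fx\|_A^2=\|Ax\|^2_{\widetilde M(F)^{-1}} . \tag{2.5}$$

Let $V$ be a proper subspace of $\mathbb R^n$, called the coarse space, and let $\Pi$ be the $A$-orthogonal projection onto its $A$-orthogonal complement. The two-grid identity of [5] states that

$$\|F\Pi F^\dagger\|_A=1-\frac1{K(\widetilde M(F),V)},\qquad K(X,V)=\max_{y\ne0}\min_{v\in V}\frac{\|y-v\|_X^2}{\|y\|_A^2}. \tag{2.6}$$

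To see this, note that $\|F\Pi F^\dagger\|_A=\|F\Pi\|_A^2$. By (2.5), $(1-\|F\Pi\|_A^2)^{-1}$ is the maximum of $\|r\|^2_{A^{-1}}/\|r\|^2_{\widetilde M(F)^{-1}}$ over nonzero $r\perp V$. By duality this maximum is $K(\widetilde M(F),V)$.

## 3. The smoothing analysis.

The first two theorems hold for every symmetric positive definite $A$. They do not use (2.1).

**THEOREM 3.1 (Lower bound).** *Let $F$ be the product of $\nu$ iteration matrices whose splittings have positive definite $R_0,\dots,R_{\nu-1}$. If $R_k\ge R\ge0$ for all $k$, then*

$$\widetilde M(F)\ge\tfrac14\,(A+R/\nu).$$

*Proof.* Set $B=A+R/\nu$, $r=Ax$, $z=Fx-x$, and

$$\delta=\|x\|_A^2-\|Fx\|_A^2=-2r^Tz-\|z\|_A^2 .$$

By (2.4) and the Cauchy-Schwarz inequality, $\|z\|_R^2\le\nu\delta$. Hence

$$\|z\|_B^2\le\|z\|_A^2+\delta=-2r^Tz\le2\|r\|_{B^{-1}}\|z\|_B .$$

Thus $\|z\|_B\le2\|r\|_{B^{-1}}$, and so $\delta\le-2r^Tz\le4\|r\|_{B^{-1}}^2$. Now apply (2.5). ∎

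The next theorem reverses this inequality. The skew part $Q$, which carries the ordering, appears in its hypothesis but not in the comparison matrix.

**THEOREM 3.2 (Basic equivalence theorem).** *Let $R$ in (2.3) be positive definite and let $\nu\ge1$. Suppose that $\kappa\ge1$ satisfies*

$$A\le\kappa\nu R,\qquad |x^*Qx|\le\kappa\|x\|_R\left(\sqrt\nu\,\|x\|_A+\|x\|_R\right)\quad\text{for all }x\in\mathbb C^n. \tag{3.1}$$

*Then*

$$\tfrac14\,(A+R/\nu)\le\widetilde M(E^\nu)\le5000\,\kappa^4\,(A+R/\nu). \tag{3.2}$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, fix a real vector $x_0$ and set

$$x_k=E^kx_0,\quad z_k=x_k-x_0,\quad d_k=z_{k+1}-z_k,\quad r=Ax_0,\quad B=A+R/\nu .$$

Let $\delta_k=\|x_0\|_A^2-\|x_k\|_A^2$ and $\delta=\delta_\nu$. By (2.5), we must show that $\|r\|_{B^{-1}}^2\le5000\kappa^4\delta$.

For $0\le k\le\nu$, identity (2.4) gives

$$\delta_k=\sum_{j<k}\|d_j\|_R^2=-2r^Tz_k-\|z_k\|_A^2\le\delta,\qquad \|z_k\|_R^2\le k\delta . \tag{3.3}$$

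The iteration itself reads

$$Md_k+Az_k+r=0. \tag{3.4}$$

*Step 1: a multiplier identity.* By (2.3), equation (3.4) is

$$\tfrac12A(z_k+z_{k+1})+(\tfrac12R+Q)d_k+r=0 .$$

Multiply by $(z_k+z_{k+1})^T$ and eliminate $r$ by (3.3). For $0\le k<\nu$ this gives

$$z_k^T(A+2Q)z_{k+1}+\tfrac12\left(\|z_{k+1}\|_R^2-\|z_k\|_R^2\right)=\tfrac12(\delta_k+\delta_{k+1})\le\delta. \tag{3.5}$$

Introduce the weights $\chi_k=1-k/(\nu+1)$ and $w_k=\chi_k\chi_{k+1}$. Then $w_\nu=0$, and

$$w_{k-1}-w_k=\frac{2\chi_k}{\nu+1},\qquad \frac\nu3\le\sum_{k=0}^{\nu-1}w_k=\frac{\nu(\nu+2)}{3(\nu+1)}\le\frac\nu2. \tag{3.6}$$

Set $y_k=\chi_kz_k$ for $0\le k\le\nu$, and $y_k=0$ for all other integers $k$. Multiply (3.5) by $w_k$ and sum. Since $z_0=0$ and the $w_k$ decrease, summation by parts shows that the terms in $R$ have a nonnegative sum. Therefore

$$\sum_ky_k^T(A+2Q)y_{k+1}\le\tfrac12\nu\delta. \tag{3.7}$$

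*Step 2: the energy of the displacements.* Define

$$X=\sum_k\|y_{k+1}-y_k\|_R^2,\qquad Y=\sum_k\|y_k\|_R^2,\qquad Z=\sum_k\|y_k\|_A^2 .$$

For $0\le k\le\nu$ we have $y_{k+1}-y_k=\chi_{k+1}d_k-z_k/(\nu+1)$, where $\chi_{\nu+1}=0$. Also $k\chi_k\le(\nu+1)/4$ and $\sum_{k=1}^\nu\chi_k=\nu/2$. Hence (3.3) gives

$$X\le(1+2^{-1/2})^2\delta\le3\delta,\qquad Y\le\delta\sum_{k=1}^\nu k\chi_k^2\le\tfrac14\nu^2\delta. \tag{3.8}$$

The first condition in (3.1) yields

$$\sum_ky_k^TAy_{k+1}=Z-\tfrac12\sum_k\|y_{k+1}-y_k\|_A^2\ge Z-\tfrac12\kappa\nu X .$$

To estimate the skew term, let $\hat y(\phi)=\sum_ky_ke^{-ik\phi}$. Since $y_k^TQy_k=0$, Parseval's identity and the second condition in (3.1) give

$$\Big|\sum_ky_k^TQy_{k+1}\Big|=\Big|\frac1{2\pi}\int_0^{2\pi}(e^{i\phi}-1)\,\hat y^*Q\hat y\,d\phi\Big|\le\kappa\sqrt X\left(\sqrt{\nu Z}+\sqrt Y\right).$$

Inserting these two estimates and (3.8) into (3.7), we find

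$$Z\le4\kappa\nu\delta+2\kappa\sqrt{3\nu\delta Z}\le10\kappa^2\nu\delta+\tfrac12Z .$$

Thus $Z\le20\kappa^2\nu\delta$, and so $\sum_k\|y_k\|_B^2=Z+Y/\nu\le21\kappa^2\nu\delta$. At most $\nu$ of the $y_k$ are nonzero. Hence

$$\sum_k\|y_k\|_B\le\sqrt{21}\,\kappa\nu\sqrt\delta. \tag{3.9}$$

*Step 3: recovery of the residual.* By (3.1), $|x^*Qx|\le\frac32\kappa\nu\|x\|_B^2$. The matrix $B^{-1/2}QB^{-1/2}$ is skew-symmetric, so its norm equals its numerical radius and is at most $\frac32\kappa\nu$. Since $A+R\le\nu B$ and $A\le B$, every vector $z$ satisfies

$$\|Mz\|_{B^{-1}}\le2\kappa\nu\|z\|_B,\qquad \|Az\|_{B^{-1}}\le\|z\|_B .$$

Multiply (3.4) by $w_k$ and sum by parts, using (3.6). The result is

$$\Big(\sum_{k=0}^{\nu-1}w_k\Big)r=-\frac2{\nu+1}M\sum_{k=1}^\nu y_k-A\sum_{k=1}^{\nu}\chi_{k+1}y_k .$$

With (3.6) and (3.9), this implies

$$\frac\nu3\|r\|_{B^{-1}}\le(4\kappa+1)\sum_k\|y_k\|_B\le5\sqrt{21}\,\kappa^2\nu\sqrt\delta .$$

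Hence $\|r\|_{B^{-1}}^2\le4725\,\kappa^4\delta$. ∎

Some condition on $Q$ is necessary. If $n=2$, $A=R=I$, and $Q$ has eigenvalues $\pm i\xi$, then $\widetilde M(E^\nu)\ge(1+\xi^2)\nu^{-1}I$.

**THEOREM 3.3 (The JSOR smoothing theorem).** *Assume (2.1). For $\nu\ge1$ let $F=E_\sigma^\nu$ with $\sigma=2/\nu$, and set*

$$B_\nu=A+\nu^{-2}W+\nu^{-1}D_\Gamma .$$

*Then, for every partition and every ordering,*

$$\tfrac18B_\nu\le\widetilde M(F)\le10^4B_\nu. \tag{3.10}$$

*Consequently, for every coarse space $V$,*

$$\frac{10^{-4}}{K(B_\nu,V)}\le1-\|F\Pi F^\dagger\|_A\le\frac8{K(B_\nu,V)}. \tag{3.11}$$

*Proof.* For any $\sigma>0$, Lemma 2.1 gives $A\le(2/\sigma)R$ and

$$|x^*Qx|\le\tfrac12|Gx|\,|Sx|\le(2\sigma)^{-1/2}\|x\|_A\|x\|_R .$$

Hence $M_\sigma$ satisfies (3.1) with

$$\kappa=\max\{1,\,2/(\sigma\nu)\}. \tag{3.12}$$

For $\sigma=2/\nu$ we have $\kappa=1$ and $A+R/\nu=A+2\nu^{-2}W+\nu^{-1}R_\Gamma$. By Lemma 2.1(a), this matrix lies between $\frac12B_\nu$ and $2B_\nu$. Theorem 3.2 gives (3.10), and (2.6) gives (3.11). ∎

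**COROLLARY 3.1 (Comparison of SOR and Gauss-Seidel).** *Let $A$ be positive definite and diagonally dominant. Let $E_{SOR}$ and $E_{GS}$ be the iteration matrices of SOR with $\omega=2\nu/(\nu+2)$ and of Gauss-Seidel, in any two orderings. Then*

$$\widetilde M(E_{SOR}^{\,\nu})\asymp A+\nu^{-2}D\asymp\widetilde M(E_{GS}^{\,\nu^2}).$$

*Proof.* Take $p=1$ and $\mu=1$. The first relation is (3.10). The second is (3.2) for $\nu^2$ sweeps with $\sigma=1$, for which $R=D$ and $\kappa\le2$. ∎

This gain need not be present in any single sweep. In a red-black ordering with $p=1$, the matrix $\hat L=D^{-1/2}L_0D^{-1/2}$ satisfies $\hat L^2=0$ and $\|\hat L\|_2\le1$. Hence $\|D^{1/2}M^{-1}D^{1/2}\|_2\le\omega(1+\omega)$. Since $R=(2/\omega-1)D$, it follows that $\widetilde M(E)=MR^{-1}M^T\ge D/9$ for every $0<\omega<2$.

The term $\nu^{-1}D_\Gamma$ in (3.10) is not caused by our choice of parameter or by inexact subdomain solves.

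**THEOREM 3.4 (Necessity of the interface term).** *Let $A$ be positive definite and diagonally dominant. Suppose that one of the following holds:*

*(a) $F$ is a product of $\nu$ sweeps (2.2), where the parameter $\sigma>0$ and the orderings inside the subdomains may change from sweep to sweep;*

*(b) $F=E^\nu$, where $M$ is any block-diagonal splitting matrix with $\|E\|_A<1$.*

*Then $\widetilde M(F)\ge\frac18(A+\nu^{-1}D_\Gamma)$.*

*Proof.* In case (a), Theorem 3.1 applies with $R=R_\Gamma$, and $A+R\ge D_\Gamma$ by Lemma 2.1.

In case (b), $A+R=M+M^T$ is block diagonal. It therefore equals $A_D$ plus the block diagonal of $R$, so $A+R\ge A_D$. Diagonal dominance gives $A_D\ge D_\Gamma$.

In both cases $A+\nu^{-1}D_\Gamma\le2(A+R/\nu)$, and the claim follows from Theorem 3.1. ∎

## 4. On varying the relaxation parameter.

To obtain a V-cycle bound that tends to zero as $\nu$ grows, we need an upper bound for $\widetilde M$ in which $A$ has coefficient one. We obtain it by raising the relaxation parameter gradually. Time-dependent damping, analyzed by a time-dependent energy, is familiar from accelerated gradient methods [13]. The schedule below is chosen so that the perturbations caused by the ordering and the interfaces are summable.

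We assume the trace inequality

$$\|x\|_{D_\Gamma}^2\le\beta\|x\|_W^2+\tau\|x\|_W\|x\|_A\quad\text{for all }x, \tag{4.1}$$

with $\beta,\tau\ge0$. For $p=1$ it holds with $\beta=\tau=0$. For the model problem with subdomains of width $m$, it holds with $\beta=1/m$ and $\tau=3$ (Lemma 5.1).

Define

$$\theta=\frac{8\beta}\nu+\frac{72(\tau+1)^2}{\nu^2},\qquad T=\frac1{\nu\theta},\qquad t_k=1+T\min\{k/\nu,1\}^2. \tag{4.2}$$

Note that $T\le\nu/72$. Sweep number $k=0,1,2,\dots$ uses the parameter $\sigma=1/t_k$.

**LEMMA 4.1.** *Assume (2.1) and (4.1), and let $x_{k+1}=E_{1/t_k}x_k$ with $x_0$ real. Then*

$$\|x_\nu\|_W^2\le18\|x_0\|_W^2,\qquad \|x_\nu\|_A^2\le41\,\theta\,\|x_0\|_W^2 .$$

*Proof.* Write $a_k=\|x_k\|_W$ and $b_k=\|x_k\|_A$. With $G$ and $S$ from Lemma 2.1, set

$$q_k=x_k^TR_\Gamma x_k+(Sx_k)^TGx_k .$$

Lemma 2.1 and (4.1) give

$$-\sqrt2\,a_kb_k\le q_k\le2\beta a_k^2+2(\tau+1)a_kb_k. \tag{4.3}$$

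We first estimate one sweep. Let $d=x_{k+1}-x_k$ and $\bar x=\frac12(x_k+x_{k+1})$, and let $\Delta$ denote the forward difference in $k$. The sweep satisfies $(\frac12R+Q)d+A\bar x=0$ with $R=W/t_k+R_\Gamma$. Moreover,

$$4\bar x^TQd=(S\bar x)^TGd-(G\bar x)^TSd=\Delta\big[(Sx_k)^TGx_k\big]-2(G\bar x)^TSd .$$

Multiplying the equation of the sweep by $4\bar x^T$, we therefore get

$$t_k^{-1}\Delta a_k^2+\Delta q_k+4\|\bar x\|_A^2=2(G\bar x)^TSd\le2\|\bar x\|_A^2+\|d\|_W^2 .$$

By (2.4), the sequence $b_k$ is nonincreasing and $\|d\|_W^2\le-t_k\Delta b_k^2$. Also

$$b_{k+1}^2\le\tfrac12(b_k^2+b_{k+1}^2)=\|\bar x\|_A^2+\tfrac14\|d\|_A^2\le\|\bar x\|_A^2+\tfrac12\|d\|_W^2 .$$

Together these inequalities yield

$$\Delta a_k^2+t_k\Delta q_k+2t_k^2\Delta b_k^2+2t_kb_{k+1}^2\le0. \tag{4.4}$$

Now set $\Psi_k=a_k^2+t_kq_k+2t_k^2b_k^2$. By (4.3), $\Psi_k\ge\frac34a_k^2$. Lemma 2.1 gives $b_0^2\le2a_0^2$ and $q_0\le4a_0^2$. Since $t_0=1$, we have $\Psi_0\le9a_0^2$.

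For $0\le k<\nu$, let $\epsilon_k=\Delta t_k=T(2k+1)/\nu^2$, so that $\epsilon_k\le1/36$. From (4.4),

$$\Delta\Psi_k\le\epsilon_kq_{k+1}+\big[2\epsilon_k(2t_k+\epsilon_k)-2t_k\big]b_{k+1}^2\le\epsilon_kq_{k+1}-\tfrac32t_kb_{k+1}^2 .$$

Using (4.3) and the arithmetic-geometric mean inequality, we obtain

$$\Delta\Psi_k+t_kb_{k+1}^2\le\eta_ka_{k+1}^2,\qquad \eta_k=2\beta\epsilon_k+2(\tau+1)^2\epsilon_k^2/t_k. \tag{4.5}$$

We have $\epsilon_k^2/t_k\le9T/\nu^2$. For $k\ge1$ this follows from $\epsilon_k\le3Tk/\nu^2$ and $t_k\ge Tk^2/\nu^2$. For $k=0$ it follows from $T\le\nu$. Hence, by (4.2),

$$\sum_{k<\nu}\eta_k\le2\beta T+18(\tau+1)^2T/\nu=\tfrac14 .$$

Let $\Psi^*=\max_{k\le\nu}\Psi_k$. Summing (4.5) gives, for every $j\le\nu$,

$$\Psi_j+\sum_{k<j}t_kb_{k+1}^2\le\Psi_0+\tfrac13\Psi^* .$$

Thus $\Psi^*\le\frac32\Psi_0$, and the right side is at most $\frac{27}2a_0^2$. It follows that $a_\nu^2\le18a_0^2$ and $b_\nu^2\sum_{k<\nu}t_k\le\frac{27}2a_0^2$. Finally,

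$$\sum_{k<\nu}t_k\ge\nu+\frac{T(2\nu-3)}6\ge\frac{\nu T}3=\frac1{3\theta},$$

which proves the bound on $b_\nu$. ∎

**LEMMA 4.2.** *If $\|F_1\|_A<1$ and $\|F_0\|_A\le1$, then*

$$\widetilde M(F_1F_0)\le A+F_0^T\widetilde M(F_1)F_0 .$$

*Proof.* In this proof, operator inequalities refer to the energy inner product. Every strict contraction $F$ satisfies

$$(I-F^\dagger F)^{-1}=I+F^\dagger(I-FF^\dagger)^{-1}F .$$

For $F=F_1F_0$ we have $FF^\dagger\le F_1F_1^\dagger$. Applying the identity first to $F$ and then to $F_1$, we get

$$(I-F^\dagger F)^{-1}\le I+F_0^\dagger F_1^\dagger(I-F_1F_1^\dagger)^{-1}F_1F_0\le I+F_0^\dagger(I-F_1^\dagger F_1)^{-1}F_0 .$$

Multiplication by $A$ gives the claim. ∎

**THEOREM 4.1 (The accelerated smoothing property).** *Assume (2.1) and (4.1). Let $F$ be the iteration matrix of the $2\nu$ sweeps with parameters $\sigma=1/t_k$, $k=0,\dots,2\nu-1$. Then, for every ordering,*

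$$A\le\widetilde M(F)\le A+C\left(\frac{(\tau+1)^2}{\nu^2}+\frac\beta\nu\right)W. \tag{4.6}$$

*Proof.* The lower bound is immediate from (2.5).

Let $F_0$ represent the first $\nu$ sweeps and $F_1$ the last $\nu$. The latter all use $\sigma=1/(1+T)$, so (3.12) gives $\kappa\le3$. For these sweeps $R=\sigma W+R_\Gamma$ with $\sigma/\nu\le\theta$. By Lemma 2.1 and (4.1),

$$\nu^{-1}\|y\|_{R_\Gamma}^2\le\|y\|_A^2+\left(\frac{2\beta}\nu+\frac{\tau^2}{\nu^2}\right)\|y\|_W^2\le\|y\|_A^2+\theta\|y\|_W^2 .$$

Theorem 3.2 now gives $\widetilde M(F_1)\le C(A+\theta W)$. Lemma 4.1 gives $F_0^T(A+\theta W)F_0\le59\,\theta W$. Lemma 4.2 completes the proof. ∎

Consider now the symmetric V-cycle with Galerkin coarse matrices and an exact solve on the coarsest level. On every other level, use $F$ from Theorem 4.1 as post-smoother and $F^\dagger$ as pre-smoother. The latter consists of backward sweeps with the parameters taken in reverse order.

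**COROLLARY 4.1 (V-cycle convergence).** *Suppose that every level with smoothing satisfies (2.1), (4.1), and the approximation property*

$$\|x\|_W^2\le C_a\|x\|_A^2\quad\text{whenever }x=\Pi x .$$

*Then the energy norm of the V-cycle iteration matrix is at most $\alpha/(1+\alpha)$, where*

$$\alpha=C\max_{\rm levels}\;C_a\left(\frac{(\tau+1)^2}{\nu^2}+\frac\beta\nu\right).$$

*Proof.* McCormick's theorem [11], in the form of [10, Lemma 3.1], bounds this norm by $1-1/C_N$. Here $C_N$ is the largest value, over all levels, of $\|x\|^2_{\widetilde M(F)}/\|x\|_A^2$ with $x=\Pi x\ne0$. By (4.6), $C_N\le1+\alpha$. ∎

For $p=1$ the bound is $CC_a/(CC_a+\nu^2)$. This is the order obtained in [10] for the optimal polynomial smoothers, and SOR attains it in every ordering. JSOR keeps this order as long as $\tau$ and $\beta\nu$ stay bounded.

## 5. A model problem analysis.

Let $A$ be the five-point Laplacian with Dirichlet conditions on an $\ell\times\ell$ grid. Then $n=\ell^2$ and $W=D=4I$. Partition the grid into $p\ge2$ vertical strips of width $m$, or into $p\ge4$ squares of side $m$. The ordering inside each subdomain is arbitrary.

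**LEMMA 5.1.** *For all $x$,*

$$\|x\|_{D_\Gamma}^2\le m^{-1}\|x\|_D^2+3\|x\|_D\|x\|_A,\qquad \|x\|_D^2\le8m\|x\|_{D_\Gamma}^2+8m^2\|x\|_A^2. \tag{5.1}$$

*Proof.* Consider a segment $x_1,\dots,x_m$ of a grid row inside one subdomain. Each of its two end values satisfies

$$|x_{\rm end}|^2\le\frac1m\sum_i|x_i|^2+\sum_i|x_{i+1}-x_i|\,|x_{i+1}+x_i| .$$

Sum over both ends of all row segments and, for squares, of all column segments. Over all grid edges, $\sum|x_i-x_j|^2\le\|x\|_A^2$ and $\sum|x_i+x_j|^2\le2\|x\|_D^2$. The Cauchy-Schwarz inequality then gives the first estimate, with $2\sqrt2$ in place of $3$.

Every row segment has at least one end on an interface. For that end,

$$\sum_i|x_i|^2\le2m|x_{\rm end}|^2+2m^2\sum_i|x_{i+1}-x_i|^2 .$$

Summing over the row segments gives the second estimate. ∎

Fix a number $0\le n_c<n$ of coarse unknowns and set

$$H=\big(n/(n_c+1)\big)^{1/2}.$$

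Thus $H$ is the coarse mesh size in units of the fine one. Let $K_*(F)$ be the smallest value of $K(\widetilde M(F),V)$ over all spaces $V$ of dimension $n_c$.

**THEOREM 5.1.** *Let $\vartheta=\nu^{-2}+(m\nu)^{-1}$.*

*(a) The smoother of Theorem 3.3 satisfies*

$$\widetilde M(F)\asymp A+\vartheta D,\qquad K_*(F)\asymp1+\frac{H^2}{\nu^2}+\frac{H^2}{m\nu}. \tag{5.2}$$

*For $p=1$ the same relations hold without the terms containing $m$.*

*(b) Every smoother in Theorem 3.4 satisfies*

$$K_*(F)\ge\frac{cH^2}{m\max\{m,\nu\}} .$$

*If also $\nu\ge m$ and $\widetilde M(F)\le A+\theta'D$, then $\theta'\ge c/(m\nu)-C/n$.*

*(c) Let $E$ be the JSOR iteration matrix with one parameter $\omega$ at all points. If $\|E\|_A<1$, then $K_*(E^\nu)\ge cH^2/\nu$.*

*Proof.* Write $\lambda_j$ for the $j$-th smallest eigenvalue. By (2.5), (2.6), and the Courant-Fischer theorem,

$$K_*(F)=1/\lambda_{n_c+1}(\widetilde M(F)^{-1}A);$$

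see also [15]. The eigenvalues of $D^{-1}A$ are

$$\sin^2\frac{i\pi}{2(\ell+1)}+\sin^2\frac{j\pi}{2(\ell+1)}\asymp\frac{i^2+j^2}n,\qquad1\le i,j\le\ell .$$

Hence $\lambda_j(D^{-1}A)\asymp j/n$, and in particular $\lambda_{n_c+1}(D^{-1}A)\asymp H^{-2}$.

With $\nu'=\max\{m,\nu\}$, Lemma 5.1 gives

$$\frac{D_\Gamma}\nu\le\frac D{m\nu}+\frac32\Big(A+\frac D{\nu^2}\Big),\qquad \frac D{m\nu'}\le8\Big(A+\frac{D_\Gamma}\nu\Big). \tag{5.3}$$

(a) When $\nu<m$ we have $(m\nu)^{-1}\le\nu^{-2}$. Together with (5.3), this shows that $B_\nu\asymp A+\vartheta D$ for all $\nu$. Theorem 3.3 gives the first relation in (5.2), and the formula for $K_*$ gives the second. For $p=1$ we have $D_\Gamma=0$.

(b) Theorem 3.4 and (5.3) give $\widetilde M(F)\ge D/(64m\nu')$, which proves the first claim. For the second, evaluate this inequality on the lowest eigenvector of $A$.

(c) Here $R=(2/\omega-1)D+L_1+L_1^T$ is positive definite. Test it on $e_i-e_j$, where $i$ and $j$ are neighbors in different subdomains. This gives $2/\omega-1>1/4$. Therefore $A+R=(2/\omega-1)D+A_D\ge D/4$, and Theorem 3.1 yields $\widetilde M(E^\nu)\ge D/(16\nu)$. ∎

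The upper bound in (5.2) does not need a spectral coarse space. Since $A+\vartheta D\le(1+\vartheta H^2)(A+H^{-2}D)$, it holds for any $V$ with $K(A+H^{-2}D,V)\le C$. This is the usual stable approximation property of a coarse finite element space.

Part (b) shows that the term $\beta/\nu$ in (4.6) has the right order when $m\le\nu\le cn/m$. Part (c) shows why the interface points need their own parameter. Without it, a JSOR smoother that contracts the energy norm has at best the order of Gauss-Seidel.

## 6. Parallel performance of the JSOR smoother.

We remain with the model problem and the smoother of Theorem 3.3. Fix a sufficiently large absolute constant $K_0$. Let $\nu(p)$ be the least number of sweeps for which $K_*(F)\le K_0$, that is, for which the best two-grid contraction number is at most $1-1/K_0$. By (5.2),

$$\nu(1)\asymp H,\qquad \nu(p)\asymp H+H^2/m .$$

For squares $m=(n/p)^{1/2}$, and for strips $m=n^{1/2}/p$. Hence

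$$\frac{\nu(p)}{\nu(1)}\asymp\begin{cases}1+\sqrt{p/(n_c+1)}&\text{for squares},\\[2pt] 1+p/\sqrt{n_c+1}&\text{for strips}.\end{cases} \tag{6.1}$$

This makes precise the condition in [12] that $p$ be not too large. With square subdomains, parallel smoothing costs only a bounded factor in sweeps if and only if $p=O(n_c+1)$. In that range the smoothing arithmetic has a speedup of order $p$. This count leaves out the coarse solve and the time spent on messages.

When $H/m$ exceeds a large enough constant, Theorem 5.1(b) shows that every smoother in Theorem 3.4 needs at least $cH^2/m$ exchanges. One local sweep per exchange is then optimal in order within that class.

Without a coarse space, (6.1) grows linearly in $p$ for strips. This agrees with the slowdown that Scott and Xie measured when they used JSOR, with a single parameter, as a solver.

## 7. Conclusions.

For positive definite, diagonally dominant matrices, $\nu$ sweeps of JSOR with the parameters of Theorem 3.3 act as the smoother $A+\nu^{-2}D+\nu^{-1}D_\Gamma$, for every partition and ordering. This determines the two-grid constant, up to absolute factors, for every coarse space. With varying parameters, a trace inequality, and the approximation property, the V-cycle bound has Chebyshev order until the number of sweeps reaches the subdomain width. On the model problem, formula (6.1) accounts both for the weakness of JSOR as a solver and for its strength as a smoother.

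The results identify orders of magnitude. We have not tried to optimize the constants, and the schedule (4.2) was chosen for the proof rather than tuned for computation. The analysis also requires each sweep to contract the energy norm, so it does not cover JSOR with a single parameter beyond that range.
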